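\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hub}{\mathrm{Hub}}
\newcommand{\HubUCB}{\texttt{HuberUCB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\overline{\varepsilon}}
\newcommand{\gap}{\widetilde{\Delta}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\newcommand{\pf}{\par\noindent\textsc{Proof}: }
\newcommand{\done}{\hfill$\square$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\title{Bandits Corrupted by Nature, Revisited:\\ A Short Proof of the Regret Bound for HuberUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits whose rewards have finite variance and are replaced, with probability $\eps$, by arbitrary outliers. Basu, Maillard and Mathieu designed \HubUCB\ for this problem and derived its logarithmic regret from a concentration inequality for Huber's estimator. We give a short proof of both results, for the same algorithm and under the same hypotheses. First, we obtain the concentration that the algorithm needs from \textit{one pointwise inequality and one application of Bernstein's inequality}. Next, we prove \textit{a single regret bound for both gap regimes}. It implies the original large-gap bound. For small gaps it keeps the original leading constant and adds a second-order term. We show by a counterexample that the original small-gap bound, which lacks this term, is false as printed.
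\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly samples one of $k$ unknown distributions and tries to spend most rounds on the one with the largest mean. Optimistic algorithms do so by adding a confidence radius to an estimate of each mean. With heavy tails and unbounded outliers, most of the work lies in justifying that radius.

\paragraph{Bandits corrupted by Nature.} \citet{bmm}, hereafter BMM, study arms of law $(1-\eps)P_i+\eps H_i$, where $P_i$ has finite variance and $H_i$ is arbitrary. Their main guarantee (their Theorem~3) bounds the number of suboptimal pulls of \HubUCB. It rests on a concentration inequality for Huber's estimator (their Theorem~2). They prove the latter by expanding the empirical score around the population root. The empirical score, its smallest slope on an interval, and the number of outliers must then be controlled separately.

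\paragraph{Our Contributions.} We address two questions.
\begin{center}
\fbox{\parbox{0.9\linewidth}{
1. Can the exact radius of \HubUCB\ be justified without controlling a random slope or counting outliers?\\
2. Can the regret bound, with its explicit constants, be obtained from one calculation for both gap regimes?}}
\end{center}

\noindent\textit{1. Concentration from one sum.} We evaluate the score at the end of the confidence interval instead of at its center. The problem then concerns a single sum of bounded i.i.d.\ variables, whose mean is controlled by a pointwise inequality (Lemma~\ref{lem:drift}). We recover the radius of BMM, with failure probability $2\delta$ in place of $5\delta$ (Theorem~\ref{th:conc}).

\smallskip
\noindent\textit{2. One regret bound.} Theorem~\ref{th:regret} covers both regimes of BMM's Theorem~3. The first follows as printed, with smaller constants. We do not prove the second as printed, because it is false (Proposition~\ref{prop:counter}). Its constant $50/9$ comes from a dropped factor, and BMM's calculation gives $800/9$ once that factor is restored. Our bound gives $374/9$ in the same form (Corollary~\ref{cor:regimes}).

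\smallskip
The whole proof of the regret bound is in Appendices~\ref{app:conc}, \ref{app:regret} and~\ref{app:drift}. It uses no lemma of BMM. Their lower bounds and their sequential estimator are separate results that we do not revisit. Numbering and constants refer to their arXiv version.

\section{Related Work}

To our knowledge, the only earlier proofs for this radius and this algorithm are those of BMM. Table~\ref{tab:compare} compares the ingredients.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & BMM & This paper\\
\hline\hline
Fluctuation of the score & Bernstein & Bernstein\\
Outliers in the score & sub-Gaussian Bernoulli bound & part of the mean and variance\\
Slope of the score & Taylor, bounded differences & pointwise inequality\\
Outliers in the slope & Hoeffding & not needed\\
Variance of the score & comparison with Huber's loss & $\psi_\beta$ is $1$-Lipschitz\\
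Number of pulls & root bounds in two regimes & one inequality, one integral\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of the regret bound.}\label{tab:compare}
\end{table}

\noindent\textit{Heavy-tailed and corrupted bandits.} \citet{bubeck} combine optimism with robust mean estimators for heavy-tailed rewards. Under contamination, \citet{wu} obtain minimax bounds for an elimination algorithm based on truncation, and \citet{crimed} give an asymptotically optimal algorithm for Gaussian inliers. These works analyze other algorithms. Our way of counting pulls, including the Gaussian integral, is adapted from \citet[Theorem~8.1 and Lemma~8.2]{ls}.

\smallskip
\noindent\textit{Robust mean estimation.} BMM follow the influence-function method of \citet{mathieu}. Locating an M-estimator by the sign of its monotone score at a fixed point is an older idea, used by \citet{huber} and, for finite samples, by \citet{catoni}. \citet{bhatt} and \citet{wang} extend Catoni's approach to contaminated data and are the closest to us in method. They use Catoni's influence functions and obtain different radii. Our addition is Lemma~\ref{lem:drift}, which lets this classical argument deliver the radius of \HubUCB, including its dependence on the parameter $p$.

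\section{Bandits corrupted by Nature: Problem formulation}

\noindent\textbf{Notations.} We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Logarithms are natural.

\paragraph{Problem Formulation.} Arm $i\in\{1,\dots,k\}$ carries an i.i.d.\ sequence of law $(1-\eps)P_i+\eps H_i$, and its $s$-th pull reveals the $s$-th term. The inlier law $P_i$ has mean $\mu_i$ and variance $\sigma_i^2<\infty$. Nothing is assumed about $H_i$. We fix an arm $\star$ with the largest inlier mean, put $\Delta_i=\mu_\star-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in rounds $1,\dots,n$.

\paragraph{Corrupted regret.} Regret is measured with the inlier means and equals $\sum_i\Delta_i\E[T_i(n)]$. It therefore suffices to bound each $\E[T_i(n)]$.

\section{Robust bandit algorithm: Huber's estimator and upper bound on the regret}

\subsection{Huber's estimator}

For $\beta>0$, the score $\psi_\beta(x)=\max(-\beta,\min(x,\beta))$ is odd, nondecreasing and $1$-Lipschitz. Huber's estimator $\Hub_\beta(X_1^n)$ is any root of $\theta\mapsto\sum_{j=1}^n\psi_\beta(X_j-\theta)$. For $Y\sim P$, the population value $\Hub_\beta(P)$ is a root of $\theta\mapsto\E\psi_\beta(Y-\theta)$.

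Let $P$ have mean $\mu$ and variance $\sigma^2$. We work with parameters satisfying
\begin{equation}\label{eq:hyp}
\beta\ge4\sigma,\qquad \frac34\le p\le\P\Big(|Y-\mu|\le\frac\beta2\Big),\qquad 0\le5\eps<p,\qquad \beps\ge\sqrt{\frac{1-2\eps}{\log\frac{1-\eps}{\eps}}},
\end{equation}
where the square root is read as $0$ if $\eps=0$. The condition $p\ge3/4$ adds nothing to BMM's hypotheses. They take for $p$ the displayed probability, or its minimum over the arms, and this is at least $3/4$ by Chebyshev's inequality.

\subsection{Concentration of Huber's estimator under corruption}

For $\eta>0$, define
\begin{equation}\label{eq:R}
\kappa=\sqrt2\,\sigma+2\beta\beps,\qquad
R(\eta)=\frac{\sqrt2\,\kappa\eta+\frac23\beta\eta^2+2\beta\eps}{(p-\eps-\eta)_+}\in(0,\infty].
\end{equation}

\begin{Theorem}[Concentration of Huber's estimator]\label{th:conc}
Assume \eqref{eq:hyp}, and let $X_1,\dots,X_n$ be i.i.d.\ with law $(1-\eps)P+\eps H$. Let $\eta>0$ satisfy
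\[
\text{\rm(a)}\quad\eta\le\frac{p-5\eps}{2}\qquad\text{or}\qquad\text{\rm(b)}\quad\eta\le\frac{8(p-5\eps)}{7(1+2\sqrt2\,\beps)}.
\]
Then, for each choice of sign,
\[
\P\Big(\pm\big(\Hub_\beta(X_1^n)-\Hub_\beta(P)\big)\ge R(\eta)\Big)\le e^{-2n\eta^2}.
\]
\end{Theorem}

\noindent\textbf{Discussion.}

\noindent\textit{1. The original statement.} For $\eta=\sqrt{\log(1/\delta)/(2n)}$, the quantity $R(\eta)$ is exactly BMM's radius $r_n(\delta)$, and (b) is exactly their condition on $\delta$. So their Theorem~2 follows, with $2\delta$ in place of $5\delta$.

\noindent\textit{2. The two ranges.} The algorithm only uses (a). We treat the rest of (b) in Appendix~\ref{app:range}, which the regret analysis does not need.

\noindent\textit{3. Large radii.} The slope argument of BMM requires a radius of at most $\beta/2$. This can fail even under (a): for $\eps=\beps=0$, $p=1$, $\beta=4\sigma$ and $\eta=1/2$, the radius is $5\beta/6$. (Their check of the requirement uses $\frac34(\sqrt{7/3}-1)\ge\frac87$, whose left side is below $0.4$.) The next lemma reaches up to distance $\beta$, which is enough under (a).

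\begin{Lemma}[Drift of the score]\label{lem:drift}
Assume \eqref{eq:hyp} with $\beta=1$ and $\Hub_1(P)=0$. Then $|\mu|\le\sigma^2/2$, and
\[
\E\psi_1(Y-\rho)\le-p\rho+\rho^2/6\qquad\text{for all }\rho\in[0,1].
\]
\end{Lemma}

\subsection{\HubUCB: Algorithm and regret bound}

\paragraph{The algorithm.} Choose positive $\beta_i\ge4\sigma_i$, set $p=\min_i\P_{P_i}(|Y-\mu_i|\le\beta_i/2)$, and assume $p>5\eps$. Take $\beps$ as in \eqref{eq:hyp}, and let $\kappa_i$ and $R_i$ be given by \eqref{eq:R} for arm $i$. Let $b_i\ge|\mu_i-\Hub_{\beta_i}(P_i)|$. By Lemma~\ref{lem:drift} and scaling, any $b_i\ge\sigma_i^2/(2\beta_i)$ is allowed. So is $b_i=0$ when $P_i$ is symmetric. Put
\[
K=\frac{4}{(p-5\eps)^2}\Big(1+2\sqrt2\max\Big\{\beps,\frac{9}{14\sqrt2}\Big\}\Big)^2,\qquad
\eta_0=\frac{16}{7\sqrt K},\qquad s_{lim}(t)=\frac{\log t}{\eta_0^2}.
\]
The large bracket is at least $16/7$, so
\begin{equation}\label{eq:K}
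\sqrt K\ge\frac{32}{7(p-5\eps)}\qquad\text{and}\qquad\eta_0\le\frac{p-5\eps}{2}.
\end{equation}
Let $\Hub_{i,s}$ be Huber's estimator with parameter $\beta_i$ on the first $s$ rewards of arm $i$, with $\Hub_{i,0}=0$. In round $t$, \HubUCB\ pulls an arm maximizing
\[
I_i(t)=\Hub_{i,T_i(t-1)}+B_i(T_i(t-1),t),\qquad
B_i(s,t)=\begin{cases}R_i\big(\sqrt{\log t/s}\big)+b_i&\text{if }s\ge\max\{1,s_{lim}(t)\},\\ \infty&\text{otherwise.}\end{cases}
\]
This is BMM's algorithm, with the same bonus and the same forced exploration.

\paragraph{Regret Analysis.} Their corrupted gap is $\gap_i=(\Delta_i-2b_i)(p-\eps)-8\beta_i\eps$.

\begin{Theorem}[Number of pulls of a suboptimal arm]\label{th:regret}
If $\gap_i>0$, then for every $n\ge1$, \HubUCB\ satisfies
\[
\E[T_i(n)]\le\log(n)\max\bigg\{\frac{50\kappa_i^2}{9\gap_i^2}+\frac{3\beta_i}{\gap_i},\;K\bigg\}+10\log(n)+1 .
\]
\end{Theorem}

\begin{Corollary}[Two-regime form]\label{cor:regimes}
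Let $C_1=7/2$ and $C_2=374/9$.

\noindent$\bullet$ If $\gap_i>12\kappa_i^2/\beta_i$, then
$\;\E[T_i(n)]\le\log(n)\max\{C_1\beta_i/\gap_i,\,K\}+10(\log(n)+1)$.

\noindent$\bullet$ If $0<\gap_i\le12\kappa_i^2/\beta_i$, then
$\;\E[T_i(n)]\le\log(n)\max\{C_2\kappa_i^2/\gap_i^2,\,K\}+10(\log(n)+1)$.
\end{Corollary}
Indeed, $\kappa_i^2/\gap_i^2\le\beta_i/(12\gap_i)$ in the first case, and $\beta_i/\gap_i\le12\kappa_i^2/\gap_i^2$ in the second.

\paragraph{Discussion of the Upper Bound.} BMM's Theorem~3 is the statement of Corollary~\ref{cor:regimes} with $C_1=32/3$ and $C_2=50/9$.

\smallskip
\noindent\textit{1. Large gaps.} Since $7/2<32/3$, their first bound follows.

\smallskip
\noindent\textit{2. Small gaps.} In Step~3 of their proof, the quadratic to be solved has constant term $-\gap_i/4$, but its root is estimated as if that term were $-\gap_i$. Restoring the factor gives $C_2=800/9$, which Corollary~\ref{cor:regimes} improves. Our proof also gives the printed $C_2=50/9$ when $\gap_i\le\kappa_i^2/(13\beta_i)$; see the end of Appendix~\ref{app:regret}. It cannot hold throughout the second regime.

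\begin{Proposition}[A correction is necessary]\label{prop:counter}
The second bound of Corollary~\ref{cor:regimes} is false with $C_2=50/9$. In particular, the term $3\beta_i/\gap_i$ cannot be deleted from Theorem~\ref{th:regret}.
\end{Proposition}

\section{Conclusion}

The regret guarantee of \HubUCB\ follows from a pointwise bound on Huber's score, Bernstein's inequality and a standard count of pulls. The argument needs no empirical slope, no outlier count and no split into gap regimes. It also identifies the term missing from the original small-gap bound. We have not tried to optimize the constants.

\appendix

\section{Proof of Theorems}

We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm}. If $Z_1,\dots,Z_n$ are i.i.d., $\Var(Z_1)\le w^2$ and $Z_1-\E Z_1\le M$, with $w\ge0$ and $M>0$, then for all $\eta>0$,
\begin{equation}\label{eq:bern}
\P\Big(\frac1n\sum_{j=1}^nZ_j-\E Z_1\ge2w\eta+\tfrac23M\eta^2\Big)\le e^{-2n\eta^2}.
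\end{equation}

\subsection{Proof of Theorem~\ref{th:conc}(a): Concentration of Huber's Estimator}\label{app:conc}

By translation and scaling, assume $\beta=1$ and $\Hub_1(P)=0$, so that $\sigma\le1/4$. By reflection, it suffices to treat the upper tail. We may assume $\eta<p-\eps$, since otherwise $R(\eta)=\infty$. Write $\psi=\psi_1$, $\hat\theta=\Hub_1(X_1^n)$ and
\[
w=\sqrt{\sigma^2+4\eps},\qquad N=2w\eta+\tfrac23\eta^2+2\eps,\qquad r=\frac{N}{p-\eps-\eta}.
\]

\step{1} $r\le R(\eta)$. Hence it suffices to prove $\P(\hat\theta\ge r)\le e^{-2n\eta^2}$.
\pf For $0<\eps\le1/5$, the bound $\log x\le x/e\le3x/8$ gives $2\eps\log\frac{1-\eps}{\eps}\le\frac34(1-\eps)\le1-2\eps$. Thus $2\eps\le\beps^2$, which also holds for $\eps=0$. So $2w\le2\sigma+2\sqrt2\,\beps=\sqrt2\,\kappa$.

\step{2} We have $\P(\hat\theta\ge\rho)\le e^{-2n\eta^2}$ for every $\rho\in[0,1]$ such that
\begin{equation}\label{eq:key}
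\big(p\rho-\rho^2/6\big)\big(1-\tfrac23\eta^2\big)\ge N .
\end{equation}
\pf Let $Z_j=\psi(X_j-\rho)$ and $m=-\E Z_1$. Since $\psi$ is nondecreasing, $\hat\theta\ge\rho$ implies $\sum_jZ_j\ge0$. Lemma~\ref{lem:drift}, the bound $|\psi|\le1$ and the Lipschitz property give
\[
m\ge p\rho-\rho^2/6-2\eps,\qquad
\Var(Z_1)\le\E\big(Z_1-\psi(\mu-\rho)\big)^2\le\sigma^2+4\eps,\qquad
Z_1-\E Z_1\le1+m .
\]
By \eqref{eq:key}, $m(1-\frac23\eta^2)\ge N-2\eps>0$. This rearranges to $m\ge2w\eta+\frac23(1+m)\eta^2$. Apply \eqref{eq:bern} with $M=1+m$.

\step{3} Under (a), $\rho=\min(r,1)$ satisfies \eqref{eq:key}. As $\rho\le r$, this finishes the proof.
\pf Condition (a) reads $2\eta+5\eps\le p$. Hence $\eta\le1/2$ and
\[
w^2\le\tfrac1{16}+\tfrac45(1-2\eta)\le\big(1-\tfrac54\eta\big)^2,
\]
because the difference $\frac{25}{16}\eta^2-\frac9{10}\eta+\frac{11}{80}$ has negative discriminant. It follows that
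\begin{equation}\label{eq:N}
N\le2(\eta+\eps)-\tfrac{11}{6}\eta^2 .
\end{equation}
Suppose $r\le1$. Since $N=r(p-\eps-\eta)$, inequality \eqref{eq:key} holds at $\rho=r$ as soon as
\begin{equation}\label{eq:local}
r/6+\tfrac23\eta^2\le\eta+\eps .
\end{equation}
By \eqref{eq:N}, $\frac34r\le pr=N+r(\eta+\eps)\le3(\eta+\eps)$. So $r/6\le\frac23(\eta+\eps)$, and adding $\frac23\eta^2\le\eta/3$ gives \eqref{eq:local}.

Suppose $r>1$. Using \eqref{eq:N} and $\eps\le(p-2\eta)/5$, and then maximizing over $\eta$, we get
\[
N+\tfrac23\eta^2\big(p-\tfrac16\big)\le\tfrac25p+\tfrac65\eta-\tfrac{23}{18}\eta^2\le\tfrac25p+\tfrac{162}{575}\le p-\tfrac16 .
\]
The last step holds because $\frac35p-\frac16\ge\frac{17}{60}>\frac{162}{575}$. This is \eqref{eq:key} at $\rho=1$.\done

\subsection{Proof of Theorem~\ref{th:regret}: Regret Upper Bound of \HubUCB}\label{app:regret}

Let $\ell=\log n$ and
\[
u=\frac{\kappa_i}{\gap_i},\qquad v=\frac{\beta_i}{\gap_i},\qquad c=\frac1{p-\eps},\qquad
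Q=\max\Big\{\frac{50}9u^2+3v,\,K\Big\},\qquad h=\sqrt{\frac{5}{3(Q+9)}}.
\]
We must show that $\E[T_i(n)]\le(Q+10)\ell+1$. If $\ell\le5$, convexity gives $n=e^\ell\le1+30\ell$, and we are done because $Q>20$. Assume $\ell>5$. By \eqref{eq:K},
\[
h\le\frac4{3\sqrt Q}\le\eta_0\le\frac{p-5\eps}2 .
\]

\step{1} If $\eta,\eta'>0$ and $\eta+\eta'=h$, then $R_i(\eta)+R_i(\eta')\le\Delta_i-2b_i$.
\pf By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
\sqrt2\,u+\tfrac23vh\le\tfrac3{10}\sqrt Q+\frac{\frac53u^2+\frac89v}{\sqrt Q}\le\tfrac35\sqrt Q .
\end{equation}
We have $c\le\frac53$ since $p-\eps\ge\frac45p\ge\frac35$, and $c\le\frac7{32}\sqrt Q$ by \eqref{eq:K}. Averaging gives $c\le\frac7{64}\sqrt Q+\frac56$. Add this to \eqref{eq:amgm} and apply Cauchy--Schwarz, noting that $(13^2+5^2)/18^2<3/5$:
\begin{equation}\label{eq:budget}
\sqrt2\,u+\tfrac23vh+c\le\tfrac{13}{18}\sqrt Q+\tfrac5{18}\cdot3\le\sqrt{\tfrac35(Q+9)}=\frac1h .
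\end{equation}
Equivalently, $\sqrt2\,\kappa_ih+\frac23\beta_ih^2\le\gap_i(1-ch)$. Since also $1-ch\ge1/2$,
\[
R_i(\eta)+R_i(\eta')\le\frac{\sqrt2\,\kappa_ih+\frac23\beta_ih^2+4\beta_i\eps}{(p-\eps)(1-ch)}\le\frac{\gap_i+8\beta_i\eps}{p-\eps}=\Delta_i-2b_i .
\]

\step{2} For $s\ge0$, the event $E_s=\{\Hub_{i,s}+B_i(s,n)\ge\mu_\star\}$ satisfies $\P(E_s)\le e^{-2(h\sqrt s-\sqrt\ell)_+^2}$.
\pf We may assume $s>\ell/h^2$, and then $s\ge s_{lim}(n)$. Let $\eta=\sqrt{\ell/s}<h$. On $E_s$, Step~1 gives
\[
\Hub_{i,s}\ge\mu_i+\Delta_i-R_i(\eta)-b_i\ge\mu_i+b_i+R_i(h-\eta)\ge\Hub_{\beta_i}(P_i)+R_i(h-\eta).
\]
By Theorem~\ref{th:conc}(a), this has probability at most $e^{-2s(h-\eta)^2}$.

\step{3} $\E[T_i(n)]\le(Q+10)\ell+1$.
\pf The bonus $B_i(s,t)$ is nondecreasing in $t$. So if arm $i$ is pulled in round $t\le n$ after $s$ earlier pulls, then either $I_\star(t)<\mu_\star$ or $E_s$ holds. Each $s$ corresponds to at most one pull, whence
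\[
\E[T_i(n)]\le\sum_{t=1}^n\P\big(I_\star(t)<\mu_\star\big)+\sum_{s\ge0}\P(E_s).
\]
If $I_\star(t)<\mu_\star$, then $t\ge2$ and $\Hub_{\star,s}<\Hub_{\beta_\star}(P_\star)-R_\star(\sqrt{\log t/s})$ for some $s$ with $s_{lim}(t)\le s<t$. For such $s$ we have $\sqrt{\log t/s}\le\eta_0$, so Theorem~\ref{th:conc}(a) bounds each of these probabilities by $t^{-2}$. The first sum is thus at most $\sum_{t=2}^n1/t\le\ell$.

For the second sum, the bound of Step~2 is nonincreasing in $s$. Substituting $z=h\sqrt s-\sqrt\ell$,
\[
\sum_{s\ge1}\P(E_s)\le\int_0^\infty e^{-2(h\sqrt s-\sqrt\ell)_+^2}\,\mathrm ds
=\frac1{h^2}\Big(\ell+\int_0^\infty2(z+\sqrt\ell)e^{-2z^2}\,\mathrm dz\Big)
=\frac{\ell+\frac12+\sqrt{\pi\ell/2}}{h^2}.
\]
As $\ell>5$, the numerator is at most $(1+\frac1{10}+\sqrt{\pi/10})\ell\le\frac53\ell$, so the quotient is at most $(Q+9)\ell$. The term $s=0$ contributes $1$.\done

\medskip
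\noindent\textit{Remark (the printed small-gap constant).} If $v\le u^2/13$, one may take $Q=\max\{\frac{50}9u^2,K\}$ instead. The left side of \eqref{eq:amgm} is then at most $(\frac35+\frac4{325})\sqrt Q$. Since $\frac35+\frac4{325}+\frac7{64}<\frac{13}{18}$, inequality \eqref{eq:budget} and the rest of the proof are unchanged.

\section{Proof of the Technical Lemma and Complements}

\subsection{Proof of Lemma~\ref{lem:drift}: Drift of the Score}\label{app:drift}

Write $\psi=\psi_1$. Since $\E\psi(Y)=0$ and $\psi$ is $1$-Lipschitz, we have $\E\psi(Y)^2=\Var(\psi(Y))\le\sigma^2$, and
\[
|\psi(\mu)|\le\E|\psi(\mu)-\psi(Y)|\le\sigma\le\tfrac14,\qquad
\E[\psi(Y)_-]=\tfrac12\E|\psi(Y)|\le\tfrac\sigma2\le\tfrac18 .
\]
The first bound gives $|\mu|\le\sigma\le1/4$, and hence $\P(|Y|\le3/4)\ge p$. We claim that for all real $y$ and all $\rho\in[0,1]$,
\begin{equation}\label{eq:pointwise}
\psi(y-\rho)\le\psi(y)-\rho\,\1\{|y|\le\tfrac34\}+\tfrac43\rho^2\,\psi(y)_- .
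\end{equation}
For $|y|>3/4$ this follows from monotonicity. For $0\le y\le3/4$ it is an equality. For $-3/4\le y\le0$, the left side is $\max(y-\rho,-1)$ and the right side is $y-\rho-\frac43\rho^2y\ge y-\rho$. The right side is also at least $-1$, because it is affine in $y$ with endpoint values $-\rho$ and $(\rho-\frac12)^2-1$.

Taking expectations in \eqref{eq:pointwise} gives $\E\psi(Y-\rho)\le-p\rho+\rho^2/6$. Finally, $|y-\psi(y)|=(|y|-1)_+\le y^2/4$, so $|\mu|=|\E[Y-\psi(Y)]|\le(\sigma^2+\mu^2)/4\le\sigma^2/2$.\done

\subsection{Proof of Theorem~\ref{th:conc}(b): Confidence Levels Not Used by the Algorithm}\label{app:range}

Keep the reductions and notation of Appendix~\ref{app:conc}, whose Steps~1 and~2 did not use (a). Suppose that (b) holds and (a) fails. Then $\gamma=2\sqrt2\,\beps$ is less than $9/7$. For $\eps>0$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:epssmall}
\eps\le\exp\big(-8(1-2\eps)/\gamma^2\big).
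\end{equation}
Starting from $\eps<1/5$, this yields first $\eps<0.06$ and then $\eps<0.02$. In particular, $1/4<\eta<1$. On this interval $\frac16+\frac23\eta^2\le\eta$. So if $r\le1$, then \eqref{eq:local} holds and we are done.

Suppose $r>1$, and set $q=1/(r+1)<1/2$. By Markov's inequality,
\[
\P(\hat\theta\ge r)\le\P\Big(\sum_j\psi(X_j-r)\ge0\Big)\le\big(\E\,8^{\psi(X_1-r)}\big)^n .
\]
For real $y$, let $z=\min(1,qy_+)$. Then $1+\psi(y-r)=\min(2,(y-r+1)_+)\le2z$. The exponential series and $\log64<5$ give $64^z\le1+5z+58z^2$. By Lemma~\ref{lem:drift}, $|\mu|\le1/32$, so $\E[Y_+]\le\sigma/2+|\mu|\le5/32$ and $\E Y^2\le65/1024$. Therefore
\[
8\,\E\,8^{\psi(X_1-r)}\le1+5q\,\E[Y_+]+58q^2\,\E Y^2+63\eps\le1+\tfrac83q+63\eps=:D .
\]
It remains to check that $D\le8e^{-2\eta^2}$.

If $\eta\le3/5$, then $D<3.6<8e^{-0.72}\le8e^{-2\eta^2}$.

If $\eta>3/5$, then (b) gives $\gamma<1$, and \eqref{eq:epssmall} gives $\eps<10^{-3}$. Let $d=1-\eta$. From $r\ge\frac23\eta^2/d$ and $1-\eta+\frac23\eta^2\ge\frac58$ we get $q\le\frac85d$. Hence $D\le\frac{16}{15}(1+4d)$. On the other hand, $x=2-2\eta^2=4d-2d^2$ is at least $2d$, so $e^x\ge1+x+x^2/2\ge1+4d$. As $8e^{-2}>16/15$, we conclude that $8e^{-2\eta^2}=8e^{-2}e^x\ge D$.\done

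\subsection{Proof of Proposition~\ref{prop:counter}: A Counterexample to the Printed Constant}

Take two arms with $\mu_1=4.8\cdot10^{-5}$ and $\mu_2=0$. Let $P_i=H_i$ be uniform on the two points $\mu_i\pm10^{-7}$. Take $\beta_i=1$, $b_i=0$, $\eps=\exp(-10^6)$, and $\beps$ equal to its lower bound in \eqref{eq:hyp}. Then $p=1$, $K<21$, $|\beps-10^{-3}|<10^{-9}$ and
\[
2\cdot10^{-3}\le\kappa_2\le2.001\cdot10^{-3},\qquad 4.79\cdot10^{-5}\le\gap_2\le4.8\cdot10^{-5}\le12\kappa_2^2 .
\]
So the second regime applies, and $C_2=50/9$ would give $\E[T_2(n)]\le10^4\log n+10$.

We show that, for all large $n$, every run has $T_2(n)\ge13000\log(n/2)$. This is clear if $T_2(n)>n/2$. Otherwise, let $t\ge n/2$ be the last round up to $n$ in which arm~1 is pulled. Then $T_1(t-1)\ge n/2-1$. Since $R_1(\eta)\to2\eps/(1-\eps)$ as $\eta\to0$, the bonus of arm~1 in round $t$ is at most $10^{-6}$ once $n$ exceeds a deterministic threshold. Huber's estimator lies between the smallest and largest observations, so each estimate is within $10^{-7}$ of its arm's mean. Thus $I_2(t)\le I_1(t)$ forces
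\[
\frac{2\log t}{3\,T_2(t-1)}\le B_2(T_2(t-1),t)\le\mu_1+2\cdot10^{-7}+10^{-6}<5\cdot10^{-5}.
\]
Hence $T_2(n)\ge13000\log(n/2)$, which exceeds $10^4\log n+10$ for large $n$.\done

\end{document}
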